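\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\CC}{{\mathbb{C}}}
\newcommand{\ZZ}{{\mathbb{Z}}}
\newcommand{\EE}{{\mathbb{E}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\fro}[1]{\| #1 \|_F}
\newcommand{\ddom}{{\mathcal{D}_N}}
\newcommand{\Per}{{\mathcal{P}}}
\newcommand{\Sam}{{\mathcal{S}}}
\newcommand{\cell}{{\mathcal{Q}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wind}{wind}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{A Sharp Uncertainty Principle for\\ Arbitrary Bases of Discrete Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the real line, the window of a Gabor orthonormal basis has infinite variance
in time or in frequency, whereas a basis without Gabor structure can be
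localized almost as well as a Gaussian. We show that this advantage disappears
for finite discrete signals. With the periodic variances introduced by Nam, the
least average time-frequency spread of an arbitrary orthonormal basis of $\CC^N$
is $\frac{1}{4\pi}\log N+O(1)$, and for every $N$ a Gabor basis is optimal up to
the bounded term. For $M$ orthonormal signals ($N/2\le M\le N$) and for Parseval
frames of $M$ signals ($N\le M\le 2N$), the optimum is
$\frac{1}{4\pi}\log\frac{N}{|M-N|+1}+O(1)$. We deduce that the supremal
phase-space density of orthonormal systems on the line whose time and frequency
variances are at most $a$ and $b$ falls short of $1$ by an amount comparable to
$e^{-8\pi\sqrt{ab}}$. The lower bounds come from a sharp, dimension-free matrix
inequality: two pairs of unitary matrices that commute up to $\delta$, and whose
winding numbers differ by $m$, are at squared Frobenius distance at least
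$|m|(\pi\log\frac1\delta-C)$.
\end{abstract}

\section{Introduction}

Time-frequency analysis decomposes a signal into atoms, each of which is meant
to represent one time and one frequency. Two things are asked of the atoms. Each
should be well localized, and together they should represent every signal stably
and with little redundancy. This article determines how much of the first
property must be given up for the second.

For $f\in L_2(\RR)$ we write $\hat f(\xi):=\int f(t)e^{-2\pi i\xi t}\,dt$ and
\[
 v_f:=\min_{a\in\RR}\frac{1}{\norm{f}_2^2}\int_\RR (t-a)^2|f(t)|^2\,dt ,
\]
and we denote the minimizer by $\mu_f$. Heisenberg's inequality gives
$v_f+v_{\hat f}\ge 1/(2\pi)$, with equality for $e^{-\pi t^2}$. Let
$\pi(z)f(t):=e^{2\pi i z_2t}f(t-z_1)$ be the time-frequency shift by
$z\in\RR^2$. For bases there are two classical results, which point in opposite
directions.

\begin{thm}[Balian--Low \cite{balian,low}; Bourgain \cite{bourgain}]
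\label{thm:classical}
If $\{\pi(z)g\}_{z\in\ZZ^2}$ is an orthonormal basis of $L_2(\RR)$, then
$v_g+v_{\hat g}=\infty$. On the other hand, for every $\epsilon>0$ there is an
orthonormal basis of $L_2(\RR)$ all of whose members satisfy
$v_f,v_{\hat f}\le\frac1{4\pi}+\epsilon$.
\end{thm}

On the line, then, the loss of localization appears to be caused by the Gabor
structure and not by orthogonality.

Computations take place in $\CC^N$. Nam \cite{nam} transferred the variance to
that space and asked how the discrete and continuous uncertainties are related.
His answer for a single well-behaved window is that they nearly agree. We put his
question to whole families of signals. How well can an orthonormal basis of
$\CC^N$ be localized if its members are chosen with complete freedom? How much is
gained by adding or omitting a few signals?

Here the two settings turn out to differ. Bourgain's basis has no finite
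counterpart, and giving up the Gabor structure improves the average spread by no
more than an additive constant. Read back on the line, the finite theorem gives
the exact exponential rate at which localization is traded for density.

\section{Uncertainty Relations for Bases: Some Related Works}

\subsection{Systems of Functions on the Line}

Gr\"ochenig and Malinnikova \cite{gm}, completing an argument of Steger reported
in \cite{bourgain}, proved that no Riesz basis of $L_2(\RR)$ has uniformly
bounded centered moments of an order greater than $2$ in both domains. Following
\cite{rs}, they also showed that the centers of a uniformly localized basis have
density at most $1$. The variance is the borderline moment, and these results
give no relation between its size and the density.

For lattice systems, the obstruction is a phase singularity, or vortex, of the
Zak transform. Windows with a single vortex only just fail to have finite
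variance; see \cite{bcgp}, and \cite{rze,gtb} for the same phenomenon in solid
state physics. The preprint \cite{zakvortex} uses such vortices for a sharp
Balian--Low theorem for lattices, and uses Bourgain's basis to show that
orthogonality alone carries no penalty on the line. Our Gabor basis is built from
this familiar kind of window. The new point is that no other basis does
appreciably better.

\subsection{Finite Signals}

Nam \cite{nam} announced that $v_\x v_{\hat\x}$ is at least nearly $1/(16\pi^2)$
when $\x$ comes from periodizing and sampling a well-localized function. We use
his definitions and his periodization map, but not that theorem.

The closest earlier result is due to Nitzan and Olsen \cite{no}, who proved a
conjecture of Lammers and Stampe \cite{ls}. For Gabor bases on square lattices,
the least value of a finite-difference version of the spread lies between
$c\log N$ and $C\log N$. They also treat rectangular lattices, and they recover
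the Balian--Low theorem from its finite form. Their two constants do not match.
More importantly for us, their proof studies the Zak transform of the window, and
a general basis has no window.

\subsection{Almost Commuting Matrices}

A localized basis nearly diagonalizes both the cyclic shift and the modulation.
Voiculescu \cite{voi} showed that these two matrices are far from all commuting
pairs in operator norm, and Exel and Loring \cite{el} explained this by the
winding number of a determinant. The link with localized bases is developed in
\cite{hl,lsor}. A sum of variances, however, corresponds to the Frobenius norm.
Stability of the winding number in operator norm bounds the Frobenius distance
from below only by a constant, which is no better than Heisenberg's inequality.

Our matrix inequality takes the winding number from \cite{el}. Its form is that
of the lower bound for the energy of Ginzburg--Landau vortices
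\cite{bbh,sandier,jerrard}. The proofs of that bound grow discs around the
vortices. They are not available to us, since a pair of matrices has no points
at which to center the discs.

\section{Uncertainty Relations for Discrete and Continuous Families}

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive and absolute,
and logarithms are natural. For matrices, $\norm{\cdot}$ is the operator norm,
$\fro{\cdot}$ is the unnormalized Frobenius norm, and $s_1\ge s_2\ge\cdots$ are
the singular values.

\subsection{Spread Measures for Families of Signals}

Put $L:=\sqrt N$. As in \cite{nam}, a signal $\x\in\CC^N$ is a function on the
periodic grid $\ddom:=L^{-1}\ZZ/L\ZZ$, and
\[
 \hat\x(k):=\frac1L\sum_{j\in\ddom}\x(j)e^{-2\pi ijk},\qquad
 v_\x:=\min_{a\in\RR}\frac1{\norm{\x}_2^2}\sum_{j\in\ddom}d(j,a)^2|\x(j)|^2 ,
\]
where $d(j,a)$ is the distance from $j-a$ to $L\ZZ$. Let $\mu_\x$ be a minimizer.
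(For odd $N$ the grid of \cite{nam} is displaced by half a step. This multiplies
the entries by fixed unimodular factors and does not affect our bounds.)

The \emph{spread} of $\x$ is $v_\x+v_{\hat\x}$, and the \emph{average spread} of
$\x_1,\dots,\x_M$ is
\[
 \sum_i\norm{\x_i}_2^2\,(v_{\x_i}+v_{\hat\x_i})\Big/\sum_i\norm{\x_i}_2^2 .
\]
Zero signals contribute nothing. Let $s(N,M)$ be the infimum of the average
spread over orthonormal families if $M\le N$, and over Parseval frames
($\sum_i\x_i\x_i^*=I$) if $M\ge N$. A \emph{Gabor basis} is an orthonormal basis
formed by the time-frequency shifts of one signal along a subgroup of
$\ddom\times\ddom$.

\subsection{No Price for Orthogonality?}

We use the sum of the two variances because their product vanishes for every
member of the standard basis. This is the degeneracy pointed out in \cite{nam}:
an impulse fills the whole frequency circle, yet its frequency variance is
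finite. We return to products in Corollary~\ref{cor:product}.

One signal can have spread close to $1/(2\pi)$, and Theorem~\ref{thm:classical}
suggests that a whole basis could too. But Bourgain's construction repeatedly
draws on unused parts of the time-frequency plane. A basis of $\CC^N$ must fill
a phase space of area $N$, and no part of it is left unused.

\subsection{Uncertainty for Arbitrary Families}

The central statement about signals is this.

\begin{thm}\label{thm:main}
For all positive integers $N,M$ with $N/2\le M\le 2N$,
\[
 \Big|\,s(N,M)-\frac1{4\pi}\log\frac{N}{|M-N|+1}\,\Big|\le C .
\]
In particular, every orthonormal basis of $\CC^N$ has average spread at least
$\frac1{4\pi}\log N-C$. For every $N$, some Gabor basis has average spread at
most $\frac1{4\pi}\log N+C$.
\end{thm}

The lower bound needs much less than orthogonality, and it allows time and
frequency to be weighted differently. Write
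\[
 V:=\frac1N\sum_i\norm{\x_i}_2^2\,v_{\x_i},\qquad
 \hat V:=\frac1N\sum_i\norm{\x_i}_2^2\,v_{\hat\x_i}.
\]

\begin{thm}\label{thm:general}
Let $k\ge0$ be an integer and $M\le N+k$. Suppose that the matrix with columns
$\x_1,\dots,\x_M\in\CC^N$ has at least $N-k$ singular values that are $\ge1$.
Then, for every $\kappa\ge1$,
\[
 \kappa V+\kappa^{-1}\hat V\ge\frac1{4\pi}\log\frac{N}{k+\kappa}-C ,
\]
and the same holds with $V$ and $\hat V$ exchanged.
\end{thm}

By scaling, a basis of unit vectors whose Gram matrix is at least $\alpha I$ has
average spread at least $\alpha(\frac1{4\pi}\log N-C)$. We also get a bound for
products, once globally spread signals are excluded on average.

\begin{cor}\label{cor:product}
Let $1/N\le\epsilon\le1$. If an orthonormal basis of $\CC^N$ has
$V,\hat V\le\epsilon N$, then
$\sqrt{V\hat V}\ge\frac1{8\pi}\log\frac1\epsilon-C$.
\end{cor}

Next we go back to the line. The \emph{density} of a system of functions is the
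upper Beurling density of its centers $(\mu_f,\mu_{\hat f})$, counted with
multiplicity. This is the upper limit, as $R\to\infty$, of $R^{-2}$ times the
largest number of centers in a square of side $R$. Let $D(a,b)$ be the supremum
of the densities of all orthonormal systems in $L_2(\RR)$, complete or not, whose
members satisfy $v_f\le a$ and $v_{\hat f}\le b$. (The empty system has
density $0$.)

\begin{thm}\label{thm:line}
For all $a,b>0$,
\[
 c\,e^{-8\pi\sqrt{ab}}\le 1-D(a,b)\le C\,e^{-8\pi\sqrt{ab}} .
\]
\end{thm}

All the lower bounds rest on one inequality for matrices. For $0<\delta\le1$, a
\emph{$\delta$-pair} is a pair $A=(A_1,A_2)$ of unitary matrices with
\[
 A_1A_2A_1^{-1}A_2^{-1}=e^{i\Theta_A},\qquad \Theta_A=\Theta_A^*,\quad
 \norm{\Theta_A}\le\delta .
\]
The left side has determinant $1$, so $\wind(A):=\frac1{2\pi}\Tr\Theta_A$ is an
integer. This is the winding number of \cite{el}.

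\begin{thm}\label{thm:matrix}
Let $A$ and $B$ be $\delta$-pairs of the same size, and let $1/2\le\kappa\le2$.
Then
\[
 \kappa\fro{A_1-B_1}^2+\kappa^{-1}\fro{A_2-B_2}^2
 \ge|\wind(A)-\wind(B)|\,\Big(\pi\log\frac1\delta-C\Big).
\]
Conversely, for every $0<\delta\le1$ and every integer $m\ge1$ there are a
$\delta$-pair $A$ with $\wind(A)=m$ and a commuting unitary pair $B$ such that
$\fro{A_1-B_1}^2+\fro{A_2-B_2}^2\le m(\pi\log\frac1\delta+C)$.
\end{thm}

Here is the idea, for $\kappa=1$. Let $m>0$ be the difference of the winding
numbers. We interpolate the unitary matrices
$A_1^{p_1}A_2^{p_2}B_2^{-p_2}B_1^{-p_1}$ to real values of $p$, and we move $p$
once around a circle of radius $\rho$ at unit angular speed. The eigenvalues then
make about $\pi\rho^2m$ turns in total. An eigenvalue that makes a turn must gain
at least half a turn on a point that moves at speed $1/2$. This forces the
logarithms of $A_lB_l^{-1}$ to have many eigenvalues of size about $1/\rho$ or
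more, and summing over $\rho$ gives the logarithm.

The speed $1/2$ is what makes the constant sharp. Seen from a point inside the
circle, the direction of $p$ always turns faster than $1/2$, and seen from a
point outside it always turns more slowly. So for a vortex the comparison loses
nothing.

\section{Proof of the Matrix Inequality}\label{sec:matrix}

This section proves the inequality in Theorem~\ref{thm:matrix}; the converse is
proved in Section~\ref{sec:constr}. The matrices are $n\times n$. We may assume
that $m:=\wind(A)-\wind(B)>0$ and $\delta<1/4$. The positive part of a number or
of a Hermitian matrix $Y$ is written $Y_+$.

\subsection{Paths of Unitary Matrices}

The \emph{generator} of a unitary path $U(\tau)$ is the Hermitian matrix
$G:=-iU^{-1}U'$. Its eigenvalues do not change if the path is multiplied on
either side by a fixed unitary matrix.

\begin{lem}\label{lem:path}
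Let $U$ be a continuous, piecewise real-analytic unitary path on $[0,\tau_1]$.
Let $\beta$ be a real step function and $\bar\beta:=\int\beta$. The eigenvalues
of $U(0)^{-1}U(\tau_1)$ can be written as $e^{i\theta_j}$ with
\[
 \sum_j\theta_j=\int\Tr G,\qquad
 \sum_j(\theta_j-\bar\beta)_+\le\int\Tr(G-\beta)_+ .
\]
If the path is closed and $0\le\bar\beta\le2\pi$, then
\begin{equation}\label{eq:loop}
 \int\Tr(G-\beta)_+\ge\Big(1-\frac{\bar\beta}{2\pi}\Big)\int\Tr G .
\end{equation}
\end{lem}

\begin{IEEEproof}
We may take $U(0)=I$. By Rellich's theorem, a real-analytic Hermitian family has
an analytic orthonormal eigenbasis \cite[Ch.~II, \S6]{kato}. Apply this locally
to a Cayley transform of $U$. On each of finitely many subintervals we get an
analytic orthonormal eigenbasis $u_j(\tau)$ with eigenvalues
$e^{i\theta_j(\tau)}$. Number them so that the $\theta_j$ are continuous and
$\theta_j(0)=0$. Then $\theta_j'=\langle Gu_j,u_j\rangle$, and so
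$(\theta_j'-\beta)_+\le\langle(G-\beta)_+u_j,u_j\rangle$. Integrating and summing
gives the first two claims. For a closed path, $\theta_j=2\pi m_j$ with
$m_j\in\ZZ$, and $(2\pi m_j-\bar\beta)_+\ge m_j(2\pi-\bar\beta)$.
\end{IEEEproof}

\subsection{Interpolation on Triangles}

For $l=1,2$, write $A_l=e^{iH_l}B_l$ with $H_l$ Hermitian and
$\norm{H_l}\le\pi$. We need the conjugates
\[
 H_l^+:=H_l,\qquad H_l^-:=B_l^{-1}H_lB_l,\qquad
 K_l:=(B_1B_2)H_l^-(B_1B_2)^{-1}.
\]
Let $h_1\ge\dots\ge h_{2n}$ be the absolute values of the eigenvalues of $H_1$
and $H_2$ taken together, and put
\[
 \Sigma(\lambda):=\sum_{h_j>\lambda}h_j^2 .
\]
We have $A_1A_2=e^{iH_1}e^{iK_2}B_1B_2$ and
$A_2A_1=e^{iH_2}e^{-i\Theta_B}e^{iK_1}B_1B_2$. Hence
\begin{equation}\label{eq:plaq}
 E:=e^{iH_1}e^{iK_2}e^{-iK_1}e^{-iH_2}\quad\text{satisfies}\quad
 \norm{E-I}\le2\delta .
\end{equation}

For $p\in\ZZ^2$ put $A^p:=A_1^{p_1}A_2^{p_2}$, and let $e_1,e_2$ be the unit
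vectors of $\ZZ^2$. Since $A_1A_2^{p_2}A_1^{-1}=(e^{i\Theta_A}A_2)^{p_2}$,
\begin{equation}\label{eq:gauge}
 A^{p+e_2}=A^pA_2,\qquad A^{p+e_1}=\Gamma_p^A\,A^pA_1,
\end{equation}
where $\Gamma^A_p$ is a product of $|p_2|$ unitary conjugates of
$e^{i\,\mathrm{sgn}(p_2)\Theta_A}$. Define $B^p$ and $\Gamma_p^B$ in the same way.

The triangles $\Delta_p^\pm:=\{p\pm(s,t):s,t\ge0,\ s+t\le1\}$ tile the plane.
For $y\in\Delta_p^\pm$ set
\[
 U_p^\pm(y):=A^p\,e^{i(y_1-p_1)H_1^\pm}e^{i(y_2-p_2)H_2^\pm}\,(B^p)^{-1}.
\]
Along a curve $y(\tau)$ in this triangle, the generator is unitarily equivalent
to
\begin{equation}\label{eq:gen}
 y'\cdot H^\pm:=y_1'H_1^\pm+y_2'H_2^\pm .
\end{equation}
The neighbors of $\Delta_p^+$ across its vertical, horizontal and diagonal edges
are $\Delta^-_{p+e_2}$, $\Delta^-_{p+e_1}$ and $\Delta^-_{p+e_1+e_2}$. At a point
$y=p+(s,t)$ of the respective edge, substitution of \eqref{eq:gauge} gives
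\begin{equation}\label{eq:jumps}
\begin{aligned}
 U^-_{p+e_2}&=U_p^+,\\
 U^-_{p+e_1}&=\Gamma_p^A\,U_p^+\,(\Gamma_p^B)^{-1},\\
 U^-_{p+e_1+e_2}&=\Gamma_p^A\,U_p^+\,B^pJ(B^p)^{-1}\,(\Gamma_p^B)^{-1},
\end{aligned}
\end{equation}
where in the last line $s+t=1$ and
\[
 J:=e^{-itH_2}e^{itH_1}e^{iK_2}e^{-itK_1}e^{-isK_2}.
\]
The next lemma says that the jump $J$ is of second order.

\begin{lem}\label{lem:jump}
Write $J=e^{i\Phi}$ with $\Phi$ Hermitian and $\norm\Phi\le\pi$. There is an
absolute $C_0$ such that, for $0<\lambda\le1/2$,
\[
 \Tr\big(|\Phi|-C_0(\lambda^2+\delta)\big)_+\le C\,\Sigma(\lambda),\qquad
 |\Tr\Phi|\le C\,\Sigma(\lambda).
\]
\end{lem}

\begin{IEEEproof}
The exponents of $E$ add up to $iY$, where $Y:=H_1+K_2-K_1-H_2$, and those of $J$
add up to $itY$.

Fix $0\le r<2n$. Replace by zero the eigenvalues of $H_1,H_2$ that correspond to
$h_1,\dots,h_r$, and change $K_1,K_2$ accordingly. This changes $J$ by a matrix
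of rank at most $3r$, and $E$ by one of rank at most $2r$. By Taylor's formula
the new matrices satisfy
\[
 \tilde J=I+it\tilde Y+O(h_{r+1}^2),\qquad \tilde E=I+i\tilde Y+O(h_{r+1}^2)
\]
in operator norm. So $J-I$ equals $t(E-I)+O(h_{r+1}^2)$ plus a matrix of rank at
most $5r$. By \eqref{eq:plaq}, $s_{5r+1}(J-I)\le2\delta+Ch_{r+1}^2$. Since
$s_j(\Phi)\le\frac\pi2s_j(J-I)$, we get
$s_j(\Phi)\le C_0(\delta+h_{\lceil j/5\rceil}^2)$. This gives the first estimate.

For the second, join $I$ to $J$ by running through its five factors in unit time
each, and apply Lemma~\ref{lem:path} with $\beta=1/2$. We have
$\theta_j=\phi_j+2\pi m_j$, where the $\phi_j\in[-\pi,\pi]$ are the eigenvalues
of $\Phi$ and $m_j\in\ZZ$. Since $\sum\theta_j=t\Tr Y=0$, we have
$-\Tr\Phi=2\pi\sum m_j$. Also $(\theta_j-\frac52)_+\ge(\pi-\frac52)m_j$.
Therefore
\[
 -\Tr\Phi\le C\sum_{h_j>1/2}h_j\le C\,\Sigma(\lambda).
\]
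The same argument for $J^{-1}$ bounds $\Tr\Phi$.
\end{IEEEproof}

\subsection{The Estimate at One Scale}

Put $a(\tau):=(\kappa^{1/2}\cos\tau,\,-\kappa^{-1/2}\sin\tau)$. For a function
$\psi$ on $[0,\infty)$ define
\[
 \mathcal A[\psi]:=\frac1{4\pi}\sum_\pm\int_0^{2\pi}
 \Tr\psi\big(|a(\tau)\cdot H^\pm|\big)\,d\tau .
\]

\begin{lem}\label{lem:scale}
For $\sqrt\delta\le\lambda\le1/2$, with $\epsilon:=\lambda+\delta/\lambda^2$,
\[
 \mathcal A\big[(\,\cdot\,-\lambda)_+\big]
 \ge\frac{\pi m}{2\lambda}(1-C\epsilon)-C\,\Sigma(\lambda).
\]
\end{lem}

\begin{IEEEproof}
We may assume that $\epsilon$ is below a small absolute constant, since otherwise
the right side is negative for large $C$. Put $\rho:=1/(2\lambda)\ge1$. For
$y^0\in[0,1]^2$ consider the ellipse
\[
 y(\tau):=y^0+\rho\,(\kappa^{1/2}\sin\tau,\ \kappa^{-1/2}\cos\tau),
 \qquad 0\le\tau\le2\pi .
\]
Then $y'=\rho a$ and $-\oint y_1\,dy_2=\pi\rho^2$. For almost every $y^0$ the
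ellipse avoids the vertices of the triangulation and crosses its edges
transversally. It meets $O(\rho)$ of the lines of the triangulation, twice each,
so there are $O(\rho)$ crossings.

\emph{The loop.} Inside each triangle we follow $U_p^\pm(y(\tau))$ and take
$\beta=1/2$. At each crossing we connect the two values by inserting the factors
of \eqref{eq:jumps} one at a time, or by removing them if we pass from a
triangle $\Delta^-$ to a triangle $\Delta^+$. A factor $e^{iY}$ is inserted as
$e^{i\tau Y}$, $0\le\tau\le1$. For the factor containing $J$ the generator is
conjugate to $\pm\Phi$, and we take $\beta=C_0(\lambda^2+\delta)$. For each of
the $O(\rho)$ factors of $\Gamma_p^A$ and $(\Gamma_p^B)^{-1}$ it is conjugate to
$\pm\Theta_A$ or $\pm\Theta_B$, and we take $\beta=\delta$. The result is a
closed, piecewise analytic path with
\begin{equation}\label{eq:beta}
 \pi\le\bar\beta\le\pi+C\rho(\lambda^2+\delta)+C\rho^2\delta
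 \le\pi+C\epsilon\le2\pi .
\end{equation}
By \eqref{eq:gen} and Lemma~\ref{lem:jump},
\begin{equation}\label{eq:cost}
 \int\Tr(G-\beta)_+\le\rho\int_0^{2\pi}
 \Tr\big(a(\tau)\cdot H^{\pm(\tau)}-\lambda\big)_+d\tau+C\rho\,\Sigma(\lambda),
\end{equation}
where $\pm(\tau)$ is the sign of the triangle that contains $y(\tau)$.

\emph{Its winding.} Since $\Tr H_l^+=\Tr H_l^-$, the arcs contribute
$\oint(\Tr H_1\,dy_1+\Tr H_2\,dy_2)=0$ to $\int\Tr G$. The factors $J$ contribute
$O(\rho\,\Sigma(\lambda))$. Let $y^{(i)}$ be the $i$th crossing, and let
$p^{(i)}$ be the index of the triangle entered there. By \eqref{eq:jumps}, the
factors $\Gamma$ at this crossing contribute
$2\pi m\,(y_2^{(i)}+O(1))(p_1^{(i)}-p_1^{(i-1)})$. Summation by parts gives
\[
 \sum_iy_2^{(i)}\big(p_1^{(i)}-p_1^{(i-1)}\big)
 =-\sum_ip_1^{(i)}\big(y_2^{(i+1)}-y_2^{(i)}\big)
 =-\oint y_1\,dy_2+O(\rho),
\]
because $|y_1-p_1^{(i)}|\le1$ on the $i$th arc. Thus
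\begin{equation}\label{eq:wind}
 \int\Tr G\ge2\pi^2m\rho^2-Cm\rho-C\rho\,\Sigma(\lambda).
\end{equation}

\emph{Conclusion.} Insert \eqref{eq:beta}, \eqref{eq:cost} and \eqref{eq:wind} in
\eqref{eq:loop}, and divide by $\rho$:
\[
 \int_0^{2\pi}\Tr\big(a(\tau)\cdot H^{\pm(\tau)}-\lambda\big)_+d\tau
 \ge\frac{\pi^2m}{2\lambda}(1-C\epsilon)-C\,\Sigma(\lambda).
\]
Now average over $y^0$. For each $\tau$, the two signs occur with probability
$1/2$ each. Since $a(\tau+\pi)=-a(\tau)$, the average of the left side is
$\pi\mathcal A[(\,\cdot\,-\lambda)_+]$.
\end{IEEEproof}

\subsection{Summing over the Scales}

Let $R\ge1$ be a constant to be chosen, and put $\psi(t):=t^2/(1+Rt)$. Then
\[
 \psi'(t)=\frac{t(2+Rt)}{(1+Rt)^2}\le\frac{2t}{1+Rt},\qquad
 \psi''(t)=\frac2{(1+Rt)^3},\qquad
 \psi(t)=\int_0^\infty(t-\lambda)_+\psi''(\lambda)\,d\lambda .
\]
Multiply the estimate of Lemma~\ref{lem:scale} by $2\psi''(\lambda)$ and
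integrate over $[\sqrt\delta,1/2]$. We use $2-6R\lambda\le\psi''(\lambda)\le2$,
the bound $\int\epsilon\,d\lambda/\lambda\le1$, and
$\int_0^\infty\Sigma\,\psi''=\sum h_j^2\psi'(h_j)$. The result is
\begin{equation}\label{eq:lowerpsi}
 2\mathcal A[\psi]\ge\pi m\log\frac1\delta-CRm-C_1\sum_j\frac{h_j^3}{1+Rh_j},
\end{equation}
where $C$ and $C_1$ do not depend on $R$.

The function $\tilde\psi(u):=\psi(\sqrt u)$ is nonnegative and vanishes at $0$.
It is concave, because $\psi'(t)/t$ decreases. For such a function,
$Y\mapsto\Tr\tilde\psi(Y)$ is concave on positive semidefinite matrices, and it
is subadditive on them by Rotfel'd's inequality \cite[Ch.~IV]{bhatia}. The mean
of $(a(\tau)\cdot H^\pm)^2$ over $\tau$ is
$\frac\kappa2(H_1^\pm)^2+\frac1{2\kappa}(H_2^\pm)^2$. Put $\kappa_j:=\kappa$ if
$h_j$ comes from $H_1$, and $\kappa_j:=1/\kappa$ otherwise. Since
$\kappa_j\ge1/2$,
\[
 2\mathcal A[\psi]\le2\sum_j\psi\big(\sqrt{\kappa_j/2}\;h_j\big)
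 \le\sum_j\frac{\kappa_jh_j^2}{1+Rh_j/2}.
\]
Together with \eqref{eq:lowerpsi}, this gives
\[
 \pi m\log\frac1\delta-CRm\le\sum_j\kappa_jh_j^2\,\frac{1+2C_1h_j}{1+Rh_j/2}.
\]
The function $(1+2C_1h)\,h^2/|e^{ih}-1|^2$ is Lipschitz on $[0,\pi]$ and equals
$1$ at $0$. We can therefore fix an absolute $R$ for which it is at most
$1+Rh/2$. The last sum is then at most
\[
 \sum_j\kappa_j|e^{ih_j}-1|^2=\kappa\fro{A_1-B_1}^2+\kappa^{-1}\fro{A_2-B_2}^2 .
\]
This proves the inequality in Theorem~\ref{thm:matrix}.

\section{Proofs of the Uncertainty Relations}

\subsection{Lower Bounds for Discrete Signals}

Let $W_1\x(j):=e^{2\pi ij/L}\x(j)$ and $W_2\x(j):=\x(j-1/L)$. Then
$W_1W_2=e^{2\pi i/N}W_2W_1$, and $W_2$ multiplies $\hat\x(k)$ by
$e^{-2\pi ik/L}$. For integers $p,q$ it follows that
\begin{equation}\label{eq:chord}
 \norm{W_1^p\x-e^{2\pi ip\mu_\x/L}\x}_2^2\le\frac{4\pi^2p^2}{N}\norm\x_2^2v_\x,
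 \qquad
 \norm{W_2^q\x-e^{-2\pi iq\mu_{\hat\x}/L}\x}_2^2
 \le\frac{4\pi^2q^2}{N}\norm\x_2^2v_{\hat\x}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
Put $q:=\lceil\sqrt{(k+\kappa)/\kappa}\,\rceil$, $p:=\lceil\kappa q\rceil$ and
$\kappa':=\kappa q/p\in[1/2,1]$. Then $k+\kappa\le pq\le8(k+\kappa)$. We may
assume that $\delta:=2\pi pq/N\le1$, since otherwise the claim is trivial. The
matrices $A_1:=W_1^p\oplus I_k$ and $A_2:=W_2^q\oplus I_k$ form a $\delta$-pair
with winding number $pq$.

Let $T$ be the matrix with columns $\x_i$, padded with zeros to size
$(N+k)\times(N+k)$. By \eqref{eq:chord} there are diagonal unitary matrices
$D_1,D_2$ with
\[
 \fro{A_1T-TD_1}^2\le4\pi^2p^2V,\qquad\fro{A_2T-TD_2}^2\le4\pi^2q^2\hat V .
\]
Write $T=U|T|$ with $U$ unitary, and put $T_0:=U\min(|T|,1)$. The map
$T\mapsto T_0$ is the nearest-point projection, in Frobenius norm, onto the
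convex set of contractions. So it does not increase distances, and it commutes
with unitary multiplication on either side. Hence the two bounds also hold
for $T_0$.

At most $2k$ singular values of $T$ are below $1$, so $U-T_0$ has trace norm at
most $2k$. The matrices $A_lU-UD_l$ and $A_lT_0-T_0D_l$ have operator norm at
most $2$, and their difference has trace norm at most $4k$. Their squared
Frobenius norms therefore differ by at most $16k$.

Apply Theorem~\ref{thm:matrix}, with weight $\kappa'$, to $A$ and the commuting
pair $B_l:=UD_lU^{-1}$. It gives
\[
 4\pi^2pq\,(\kappa V+\kappa^{-1}\hat V)+Ck
 \ge pq\Big(\pi\log\frac N{2\pi pq}-C\Big).
\]
Now divide by $4\pi^2pq$. Applying the result to the $\hat\x_i$ exchanges $V$
and $\hat V$.
\end{IEEEproof}

The choice $\kappa=1$, $k=|M-N|$ gives the lower bound in Theorem~\ref{thm:main},
because $\sum\norm{\x_i}_2^2=\min(M,N)\le N$.

\begin{IEEEproof}[Proof of Corollary~\ref{cor:product}]
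Say $V\le\hat V$. If $0<\hat V\le(\epsilon N)^2V$, use Theorem~\ref{thm:general}
with $k=0$ and $\kappa=(\hat V/V)^{1/2}\le\epsilon N$. Otherwise use
$\kappa=\epsilon N$. Then $\kappa V\le\hat V/\kappa\le1$, so
$\log(1/\epsilon)\le C$ and the claim is trivial.
\end{IEEEproof}

\subsection{Periodization}

Let $\Per f(j):=N^{-1/4}\sum_{l\in L\ZZ}f(j+l)$ be the map of \cite{nam}. For
Schwartz functions, Poisson summation gives $\widehat{\Per f}=\Per\hat f$. To use
this map on all of $L_2(\RR)$, we put $\Per_\omega:=\Per\pi(\omega)$ and average
over $\omega$, uniformly distributed in $\Omega:=[0,1/L)^2$. Parseval's identity
in $\omega_2$, followed by integration in $\omega_1$, shows that for bounded
$L$-periodic $\varphi$,
\begin{equation}\label{eq:avg}
 \EE\sum_{j\in\ddom}\varphi(j-\omega_1)|\Per_\omega f(j)|^2
 =\int_\RR\varphi\,|f|^2 .
\end{equation}
The same identity holds for the Fourier transforms, with $\omega_2$ in place of
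$\omega_1$. The map $f\mapsto(\Per_\omega f)_\omega$ is a rescaled Zak transform,
and it extends to a unitary map of $L_2(\RR)$ onto $L_2(\Omega;\CC^N)$
\cite[Ch.~8]{gr}.

Let $X_1f:=tf$ and $X_2f:=f'/(2\pi i)$. Taking $\varphi=d(\cdot,z_l)^2$ in
\eqref{eq:avg}, we find that $\x=\Per_\omega f$ satisfies, for every $z\in\RR^2$,
\begin{equation}\label{eq:pervar}
 \EE\,\norm\x_2^2(v_\x+v_{\hat\x})\le\mathcal E(f,z)
 :=\sum_{l=1}^2\big\|\min(|X_l-z_l|,L)f\big\|_2^2 .
\end{equation}

\begin{lem}\label{lem:per}
Suppose that $\{\pi(z)f_i:z\in L\ZZ^2,\ 1\le i\le M\}$ is orthonormal
(respectively, a Parseval frame) in $L_2(\RR)$, and let $z^1,\dots,z^M\in\RR^2$.
For some $\omega$, the signals $\x_i:=\Per_\omega f_i$ are orthonormal
(respectively, a Parseval frame) in $\CC^N$ and satisfy
\[
 \sum_i\norm{\x_i}_2^2(v_{\x_i}+v_{\hat\x_i})\le\sum_i\mathcal E(f_i,z^i).
\]
\end{lem}

\begin{IEEEproof}
For $z\in L\ZZ^2$ we have
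$\Per_\omega\pi(z)=e^{2\pi i(\omega_2z_1-\omega_1z_2)}\Per_\omega$, and these
exponentials form an orthonormal basis of $L_2(\Omega)$. So the synthesis
operator of the system is unitarily equivalent to multiplication by the matrix
function $[\Per_\omega f_1,\dots,\Per_\omega f_M]$. If it is an isometry or a
co-isometry, then so is this matrix for almost every $\omega$. Now use
\eqref{eq:pervar}.
\end{IEEEproof}

\subsection{Nearly Optimal Families}\label{sec:constr}

Put $n_1:=\lceil L\rceil$, $n_2:=\lceil N/n_1\rceil$, and
\[
 S:=\frac1L\begin{pmatrix}n_1&n_1n_2-N\\1&n_2\end{pmatrix},\qquad
 \Lambda:=S\ZZ^2 .
\]
The entries of $S$ lie in $[0,2]$, its determinant is $1$, and
$L\ZZ^2\subset\Lambda\subset L^{-1}\ZZ^2$. The index of $L\ZZ^2$ in $\Lambda$
is $N$.

We recall some standard facts \cite[Chs.~8, 9]{gr}. The Zak transform
$Zf(\xi):=\sum_{l\in\ZZ}f(\xi_2+l)e^{2\pi il\xi_1}$ is unitary onto
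$L_2([-\frac12,\frac12]^2)$. It is quasi-periodic: $Zf(\xi+e_1)=Zf(\xi)$ and
$Zf(\xi+e_2)=e^{-2\pi i\xi_1}Zf(\xi)$. It turns $X_1$ and $X_2$ into
$\frac1{2\pi i}\partial_1+\xi_2$ and $\frac1{2\pi i}\partial_2$. Let $\mathcal M$
be a metaplectic operator with $\mathcal M^{-1}X_l\mathcal M=\sum_jS_{lj}X_j$.
We identify $f$ with the function $(Z\mathcal M^{-1}f)(S^T\xi)$ on
$\cell:=S^{-T}[-\frac12,\frac12]^2$. This identification is unitary, the cell
$\cell$ contains the disc $|\xi|\le1/8$, and:
\begin{itemize}
\item For $z\in\Lambda$, the shift $\pi(z)$ is multiplication by
$\mathbf e_z(\xi):=e^{2\pi iz\cdot\xi}$, up to a unimodular constant. These
exponentials form an orthonormal basis of $L_2(\cell)$.
\item On quasi-periodic $C^1$ functions, $X_l$ is $\frac1{2\pi i}\partial_l$ plus
a linear function whose coefficients are bounded uniformly in $N$.
\end{itemize}

\emph{The window.} The Zak transform of a Gaussian is smooth and has one zero per
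cell, which a time-frequency shift moves to the origin. Transplant its phase to
$\cell$ by $\xi\mapsto S^T\xi$. By quasi-periodicity, this phase has the form
$e^{\pm i\arg\xi+i\vartheta}$ with $\vartheta$ real and smooth on
$\cell\setminus\{0\}$. Multiply $\vartheta$ by a fixed cutoff that is $0$ for
$|\xi|\le1/20$ and $1$ for $|\xi|\ge1/10$. We obtain a quasi-periodic function
$u$ with $|u|=1$, which equals $e^{\pm i\arg\xi}$ for $|\xi|\le1/20$. On the rest
of $\cell$, its first and second derivatives are bounded uniformly in $N$,
because $S$ stays in a compact set.

Fix smooth real functions $\chi_0,\eta_0$ with $\chi_0^2+\eta_0^2=1$, such that
$\chi_0=0$ for $|\xi|\le1/4$ and $\chi_0=1$ for $|\xi|\ge1/2$. For
$0<r\le1/20$, define on $\cell$
\[
 w(\xi):=\chi_0(\xi/r)u(\xi),\qquad\eta(\xi):=\eta_0(\xi/r).
\]
Then $|w|^2+\eta^2=1$ and $|X_l^jw|\le C\max(|\xi|,r)^{-j}$ for $j=1,2$. Moreover
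$|X_lw|\le\frac1{2\pi}|\partial_l\arg\xi|+C$ for $|\xi|\ge r/2$. Integration
gives
\begin{equation}\label{eq:w}
 \norm{X_lw}_2^2\le\frac1{4\pi}\log\frac1r+C,\qquad\norm{X_lw}_1\le C,\qquad
 \norm{X_l^2w}_2\le\frac Cr,\qquad\norm{u-w}_2\le Cr .
\end{equation}

\emph{Bases.} The system $\{\mathbf e_zu\}_{z\in\Lambda}$ is an orthonormal
basis, and it splits into $N$ orbits under $L\ZZ^2$. Take $r=1/(20L)$ and
$Y:=\min(|X_l|,L)$. Expanding $u=w+(u-w)$, we get
\[
 \norm{Yu}_2^2\le\norm{X_lw}_2^2+2\norm{X_l^2w}_2\norm{u-w}_2
 +L^2\norm{u-w}_2^2\le\frac1{4\pi}\log L+C .
\]
So $\mathcal E(\mathbf e_zu,z)\le\frac1{4\pi}\log N+C$, and Lemma~\ref{lem:per}
gives a basis of $\CC^N$ with at most this average spread. Up to unimodular
factors it is a Gabor basis, because $\Per$ intertwines the shifts by points of
$L^{-1}\ZZ^2$ with the discrete shifts.

This also proves the converse in Theorem~\ref{thm:matrix}. Take
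$N=\lceil2\pi/\delta\rceil$, so that $(W_1,W_2)$ is a $\delta$-pair with winding
number $1$. By \eqref{eq:chord}, it lies within squared distance $\pi\log N+C$ of
a unitary pair that is diagonal in the basis just built. Now take a direct sum of
$m$ copies.

\emph{Frames.} Let $\nu$ be a positive integer with $r:=\nu/L\le1/20$. For
$\gamma\in r^{-1}\ZZ^2$ put $\varphi_\gamma:=r^{-1}\mathbf e_\gamma\eta$. Fourier
series on $[-r/2,r/2]^2$ give
\begin{equation}\label{eq:core}
 \sum_\gamma|\langle F,\varphi_\gamma\rangle|^2=\norm{\eta F}_2^2 .
\end{equation}
Hence the functions $\mathbf e_zw$ ($z\in\Lambda$) and $\varphi_\gamma$ together
form a Parseval frame. It has $N+\nu^2$ orbits under $L\ZZ^2$. We have
$\mathcal E(\varphi_\gamma,\gamma)\le Cr^{-2}=CN/\nu^2$. By \eqref{eq:w} and
Lemma~\ref{lem:per},
\begin{equation}\label{eq:frames}
 s(N,N+\nu^2)\le\frac1{4\pi}\log\frac N{\nu^2}+C .
\end{equation}

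\emph{Incomplete orthonormal families.} Keep $r=\nu/L$, and now assume that
$r\le r_0$ for a small absolute $r_0$. We vacate a sparse set of lattice points,
and we use them to feed back the energy that the cutoff removes.

Put $z(\gamma):=S\lfloor S^{-1}\gamma\rfloor\in\Lambda$, with integer parts taken
in each coordinate. This point is within bounded distance of $\gamma$, so the map
$\gamma\mapsto z(\gamma)$ is injective for small $r_0$. It commutes with
translations by $L\ZZ^2$. Call the points $z(\gamma)$ \emph{vacant}, and define
\[
 \mathcal KF:=\sum_\gamma\langle F,\varphi_\gamma\rangle\,\mathbf e_{z(\gamma)},
 \qquad F_z:=\sum_{i\ge0}\mathcal K^i\mathbf e_z
 \quad(z\in\Lambda\text{ not vacant}).
\]
Since $|\langle\mathbf e_z,\varphi_\gamma\rangle|=r|\hat\eta_0(r(\gamma-z))|$ and
$\hat\eta_0$ decays rapidly,
\[
 \sum_\gamma\big(1+r|z(\gamma)-z|\big)\,
 |\langle\mathbf e_z,\varphi_\gamma\rangle|\le C_2r
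 \qquad\text{for all }z\in\Lambda .
\]
The weight $1+r|\cdot|$ is submultiplicative. So if $C_2r_0\le1/2$, the series
for $F_z$ converges, and $F_z=\mathbf e_z+\sum c_\gamma\mathbf e_{z(\gamma)}$
with $\sum(1+r|z(\gamma)-z|)|c_\gamma|\le2C_2r$. That is,
\begin{equation}\label{eq:b}
 F_z=\mathbf e_z(1+b_z),\qquad b_z\text{ periodic},\quad|b_z|\le Cr,\quad
 |\nabla b_z|\le C .
\end{equation}

The functions $wF_z$ are orthonormal. Indeed, let $F=\sum\alpha_zF_z$ and
$f=\sum\alpha_z\mathbf e_z$ be finite sums over non-vacant points. Then
$F=f+\mathcal KF$, and the two terms are orthogonal. By \eqref{eq:core},
$\norm F_2^2=\norm f_2^2+\norm{\eta F}_2^2$, which says that
$\norm{wF}_2=\norm f_2$.

By \eqref{eq:b} and $|X_lw|\le C/r$, we have $|(X_l-z_l)(wF_z)|\le|X_lw|+C$
pointwise. So \eqref{eq:w} gives
\begin{equation}\label{eq:onb}
 \norm{(X_l-z_l)(wF_z)}_2^2\le\frac1{4\pi}\log\frac1r+C .
\end{equation}
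The operator $\mathcal K$ commutes with multiplication by $\mathbf e_z$ for
$z\in L\ZZ^2$, so the system consists of $N-\nu^2$ orbits. By
Lemma~\ref{lem:per},
\begin{equation}\label{eq:ons}
 s(N,N-\nu^2)\le\frac1{4\pi}\log\frac N{\nu^2}+C .
\end{equation}

\begin{IEEEproof}[End of the proof of Theorem~\ref{thm:main}]
Only the upper bound for $k:=|M-N|\ge1$ remains. Every variance is at most $N/4$,
so we may assume that $r_0L\ge1$. Take $\nu:=\lfloor\min(\sqrt k,r_0L)\rfloor$.
Then $c(k+1)\le\nu^2\le k$, because $k\le N$. If $M>N$, start from
\eqref{eq:frames} and repeatedly replace a signal $\x$ by two copies of
$\x/\sqrt2$. If $M<N$, start from \eqref{eq:ons} and repeatedly discard a signal
of largest spread. Neither operation increases the average spread.
\end{IEEEproof}

\subsection{Back to the Real Line}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:line}]
A unitary dilation moves the centers by a linear map of determinant $1$, and such
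a map preserves Beurling density. So we may take $a=b=:\sigma$.

Apply \eqref{eq:onb} with $\nu=1$ and $N=\ell^2$, for an integer $\ell\ge1/r_0$.
We get an orthonormal system with variances at most $\frac1{4\pi}\log\ell+C$. Its
centers lie within a bounded distance of the non-vacant points, so its density is
$1-\ell^{-2}$. Taking $\ell=\lfloor e^{4\pi(\sigma-C)}\rfloor$ proves the upper
bound on $1-D$ for large $\sigma$. For bounded $\sigma$ that bound is trivial.

For the lower bound, take an orthonormal system with variances at most $\sigma$
and density $D_0>\theta$, where $0<\theta<1$. Fix $\alpha<1$ with
$\alpha^2D_0>\theta$. For arbitrarily large $N$, some square of side $\alpha L$
contains the centers of $M:=\lceil\theta N\rceil$ members $f_1,\dots,f_M$. After
a time-frequency shift, this square is centered at the origin. Let
$T:\CC^M\to L_2(\RR)$ be the isometry with columns $f_i$. Let $\Pi_1$ and $\Pi_2$
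be the cutoffs to $[-L/2,L/2)$ in time and in frequency. By Chebyshev's
inequality,
\[
 \fro{T-\Pi_lT}^2\le C':=4\sigma/(1-\alpha)^2 .
\]

Let $\Sam_\omega f:=(N^{-1/4}\pi(\omega)f(j))_{j\in L^{-1}\ZZ}$ be sampling
without periodization. Both $\Sam_\omega$ and $\Per_\omega$ preserve squared
norms on average. We have
$\norm{\Per_\omega\Pi_1f}_2=\norm{\Sam_\omega\Pi_1f}_2$, since the periodized
copies do not overlap, and $\norm{\Sam_\omega\Pi_2f}_2=\norm{\Pi_2f}_2$ by the
sampling theorem. Now follow the chain
\[
 \Per_\omega T,\quad\Per_\omega\Pi_1T,\quad\Sam_\omega\Pi_1T,\quad
 \Sam_\omega\Pi_2T,\quad\Pi_2T,\quad T .
\]
Its second and fourth steps preserve singular values. In the other three we use
Mirsky's inequality $\sum(s_j(Y)-s_j(Y'))^2\le\fro{Y-Y'}^2$ \cite{bhatia}. This
yields
\[
 \EE\sum_{j=1}^M\big(s_j(\Per_\omega T)-1\big)^2\le16C' .
\]
So, with probability tending to $1$ as $N\to\infty$, at most $L$ of these
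singular values are below $\alpha$. By \eqref{eq:pervar}, the signals
$\x_i=\Per_\omega f_i$ have $\EE(V+\hat V)\le2\sigma$. Hence some $\omega$ in
that event has $V+\hat V\le2\sigma+o(1)$.

Apply Theorem~\ref{thm:general} to the signals $\x_i/\alpha$, with $\kappa=1$ and
$k=N-M+\lceil L\rceil$. Letting $N\to\infty$, we obtain
\[
 \frac{2\sigma}{\alpha^2}\ge\frac1{4\pi}\log\frac1{1-\theta}-C ,
\]
where $C$ is absolute. Letting $\alpha\to1$ gives $1-\theta\ge ce^{-8\pi\sigma}$.
This holds for every $\theta<\min(D_0,1)$, so $D_0\le1-ce^{-8\pi\sigma}$.
\end{IEEEproof}

\section{Discussion and Conclusion}

Theorem~\ref{thm:main} has a plain meaning for the design of transforms. A search
over all $N\times N$ unitary matrices improves the average spread of one good
Gabor basis by at most a constant. A larger gain requires adding or omitting
signals, and the two options have the same effect up to a constant. The loss also
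cannot be confined to a few members of a basis. Theorem~\ref{thm:general},
applied to the members of spread at most $\sigma$, shows that at least
$cNe^{-4\pi\sigma}-1$ members have spread above $\sigma$.
Theorem~\ref{thm:line} reconciles all this with Bourgain's basis, which pays for
its localization in density.

For signals on $\ddom^{\,d}$, the shift and the modulation in each coordinate
have winding number $N^{d-1}$. Theorem~\ref{thm:matrix} and \eqref{eq:chord},
together with tensor products of our basis, show that the least average spread of
an orthonormal basis, summed over the coordinates, is
$\frac d{4\pi}\log N+O(d)$.

Theorem~\ref{thm:matrix} also applies to the Wannier bases of \cite{hl}, with no
periodicity assumed. Consider $\CC^q$-valued functions on $(\ZZ/\ell\ZZ)^2$, and
let $W_l$ now be multiplication by $e^{2\pi ij_l/\ell}$. Let $P$ be an orthogonal
projection of rank $n$ with $\norm{PW_l-W_lP}\le\epsilon\le1/4$. On the range of
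$P$, the compressions $PW_lP$ commute up to $2\epsilon^2$, and they lie within
$\epsilon^2$ of their unitary polar factors $A_l$. So $A$ is a
$10\epsilon^2$-pair, and its winding number $m$ is the index of $P$ used in
\cite{hl}. Replacing $PW_lP$ by $A_l$ changes a squared Frobenius distance to a
unitary matrix by at most $4n\epsilon^2$. Hence, for every orthonormal basis of
the range of $P$, the spatial variances add up to at least
\[
 \ell^2\Big(\frac{|m|}{2\pi}\big(\log\tfrac1\epsilon-C\big)-n\epsilon^2\Big).
\]
When $q$ and $\epsilon\ell$ are bounded and $m\neq0$, the leading term is at
least $\frac{|m|}{2\pi}\ell^2\log\ell$. The logarithmic divergence known for
translation-invariant bases \cite{gtb} is thus removed neither by disorder nor by
a free choice of basis.

Some questions remain. We have not computed $C$, so the results say little for
small $N$, and we do not know whether $s(N,N)-\frac1{4\pi}\log N$ converges.
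Also, Corollary~\ref{cor:product} bounds the product of the averaged variances.
The average of the individual products $v_{\x_i}v_{\hat\x_i}$, for bases whose
members have very different shapes, is not covered by our method.

\end{document}
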